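# The exact price of local adaptation for univariate time series under small modelling bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for locally adaptive estimates of a time-varying parameter bound the expected logarithm of the loss. They pay a factor of order $\log N$ for choosing among intervals of length up to $N$. We show that a procedure with random critical values pays only $\log N/\log\log N$, that this order is optimal, and we find the exact constant. For the Hellinger loss the result holds for every one-parameter exponential family and every adapted process, without compactness and without assuming that the model is correct. The minimax risk under the small modelling bias condition is determined up to $o(1)$.

**AMS 2000 subject classifications:** Primary 62M10; secondary 62C20, 62F35.
**Keywords and phrases:** Adaptive estimation, Local homogeneity, Exponential family, Randomisation, Propagation, Oracle, Minimax risk.

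## Introduction

The local parametric approach fits a constant parameter to the most recent part of a time series and lets the data decide how far back to go. Elagin (2008) analysed three procedures of this type: local change point detection (Mercurio and Spokoiny, 2004), local model selection (Lepski, 1990) and stagewise aggregation (Belomestny and Spokoiny, 2007). The main result there (Theorem 11) is the following oracle inequality. If the expected modelling bias on an interval of length $N_k$ is at most $\Delta^\circ$, then

$$\mathbf E\log\Big(1+\frac{|N_k\mathcal K(\hat\theta,\theta^\circ)|^{1/2}}{\mathfrak a\,\mathfrak r_{1/2}}\Big)\le\log\Big(1+\frac{c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_k}}{\mathfrak r_{1/2}}\Big)+\Delta^\circ+\alpha+1.\tag{1}$$

Here $\mathcal K$ is the Kullback–Leibler divergence, $\mathfrak a^2$ bounds the ratio of any two variances in the family, $\mathfrak r_{1/2}=\sqrt\pi$, and $c_{\mathfrak u}$ and $\alpha$ are constants. The price of adaptation is the critical value $\bar{\mathfrak z}_k$. Its leading term is of order $\log(N/N_k)$, where $N$ is the largest length considered; see Spokoiny (2009) and Spokoiny and Vial (2009).

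A logarithmic price also appears in Serdyukova (2012). For power losses it is unavoidable, and sharp constants are known (Lepski, 1990; Lepski and Spokoiny, 1997). Shihab and Habib (2026) obtain a power of $\log n/\log\log n$ by maximising these classical rates over the smoothness, which is a different effect from the one studied here. For independent observations with non-random drift, Mazzetto and Upfal (2023) and Huang and Wang (2023) give high-probability bounds, the former with an iterated logarithm. These bounds do not cover a random bias controlled only in expectation.

This paper finds the optimal form of (1). For a loss $D$, any $r,\delta>0$ and all lengths $n\le N$ simultaneously, we obtain

$$\mathbf E\log\big(1+nD(\theta,\hat\theta)\big)\le\log\frac{Z}{e\log Z}+\delta+\frac{\mathbf E\Delta_n(\theta)}{r},\qquad Z=r\log\frac Nn+C,$$

where $\Delta_n(\theta)$ is the modelling bias. The value $r=1/2$ corresponds to (1). The price thus drops by the unbounded factor $\log Z$, and the constant $1/e$ is best possible. The inequality holds for the Kullback–Leibler loss under the variance condition of (1), and for the Hellinger loss with no regularity condition. When $\Delta^\circ$ is given, we also find the exact minimax risk. It depends on $\Delta^\circ$ through $\log\Delta^\circ$.

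Several ingredients are borrowed. Pairwise comparison of intervals is due to Lepski (1990), and the division of the analysis into propagation and stability follows Spokoiny (2009). Uniformly distributed thresholds are used by Ramdas and Manole (2023) to sharpen Markov's inequality. Random shifts of a geometric grid are familiar from search problems (Kao et al., 1996). Our Hellinger statistic belongs to the tradition of estimation by robust tests (Birgé, 2006; Baraud et al., 2017), which Baraud and Chen (2020) applied to exponential families.

Section 1 fixes the model, Section 2 describes the procedure and Section 3 gives its critical values. The oracle inequality is proved in Section 4, and its optimality in Section 5. One lemma is deferred to the Appendix.

## 1. Model and set-up

Consider a non-degenerate exponential family

$$\frac{dP_\theta}{dP}(y)=e^{y\upsilon-d(\upsilon)},\qquad\theta=d'(\upsilon),\quad\upsilon\in\Upsilon,$$

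where $\Upsilon$ is an interval of positive length in the interior of $\{d<\infty\}$. Put $\Theta=d'(\Upsilon)$. Let $Y_t$ be a real process adapted to $(\mathcal F_t)$, with conditional laws $Q_t=\mathcal L(Y_t\mid\mathcal F_{t-1})$. Besides $\mathcal K$ we use

$$\mathcal H(Q,Q')=\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le\mathcal K(Q,Q').$$

Two settings are treated in parallel.

**Setting K.** The interval $\Upsilon$ is closed, possibly unbounded, and $0<v\le d''\le\mathfrak a^2v$ on it. Moreover, $Q_t=P_{\theta_t}$ for a predictable process $\theta_t\in\Theta$. We put $D=\mathcal K$. This is the setting of (1).

**Setting H.** The interval $\Upsilon$ and the laws $Q_t$ are arbitrary. We put $D=\mathcal H$ and $\mathfrak a=1$.

We abbreviate $D(P_\theta,P_{\theta'})$ to $D(\theta,\theta')$.

### 1.1. Modelling bias and risk

Fix a time $t^\diamond>N$ and let $I(n)=\{t^\diamond-n,\dots,t^\diamond-1\}$, with $I(0)=\emptyset$. An *estimate* is a $\Theta$-valued function of the observations in $I(N)$ and of auxiliary random variables independent of $\mathcal F_{t^\diamond}$. For non-random $\theta\in\Theta$ and a set $J$ of time points, define

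$$\Delta_J(\theta)=\sum_{t\in J}D(Q_t,P_\theta),\qquad\Delta_n(\theta)=\Delta_{I(n)}(\theta),\qquad\mathcal R_n(\theta)=\mathbf E\log\big(1+nD(\theta,\hat\theta)\big).$$

**Condition 1 (Small modelling bias).** $\mathbf E\Delta_n(\theta)\le\Delta^\circ$.

In Setting H an outlier at a given time adds at most $2$ to the bias, however large it is.

The loss in (1) cannot be kept once the variance condition is dropped. To see this, take Bernoulli observations with parameter $1/2$, except that the last has parameter $\theta$, and allow $\hat\theta\in[0,1]$. Then $\Delta_1(\theta)=0$. If $\mathbf E\log(1+\mathcal K(\hat\theta,\theta))$ stays bounded as $\theta\to0$, Fatou's lemma forces $\hat\theta=0$ almost surely when the last observation is zero. For i.i.d. data with parameter $1/2$, the risk on $I(N)$ is then at least $\frac12\log(1+N\log2)$.

### 1.2. Properties of the divergence

In both settings there is a metric $\rho$ on $\Theta$ such that

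$$\Big|\sqrt{D(\theta_1,\theta_2)}-\sqrt{D(\theta_1',\theta_2')}\Big|\le\rho(\theta_1,\theta_1')+\rho(\theta_2,\theta_2'),\qquad D\le\rho^2\le\mathfrak a^4D.\tag{2}$$

In Setting H take $\rho=\sqrt{\mathcal H}$. In Setting K we have $\mathcal K(\theta_1,\theta_2)=\int_{\theta_2}^{\theta_1}(\theta_1-s)\sigma^{-2}(s)\,ds$, where $\sigma^2(s)$ is the variance of $P_s$. Hence

$$\frac{(\theta_1-\theta_2)^2}{2\mathfrak a^2v}\le\mathcal K(\theta_1,\theta_2)\le\frac{(\theta_1-\theta_2)^2}{2v},$$

and both partial derivatives of $\mathcal K$ are bounded in modulus by $|\theta_1-\theta_2|/v$. So (2) holds with $\rho=\mathfrak a|\theta_1-\theta_2|/\sqrt{2v}$.

For $0<\varepsilon\le1$, (2) implies

$$D(\theta,\theta'')\le(1+\varepsilon)D(\theta,\theta')+2\varepsilon^{-1}\rho^2(\theta',\theta'').\tag{3}$$

The procedure uses the data only through the following statistics.

**Lemma 1 (Local fit).** *For $0<\varepsilon\le1$ there is $C_0\ge1$ with the following property. For every set $J$ of $m\ge1$ time points there are a weak estimate $\tilde\theta_J\in\Theta$ and a function $T_J:\Theta\to[0,\infty)$, both computed from $(Y_t)_{t\in J}$. For every process and every $\theta$ there is a random variable $\xi\ge0$ with $\mathbf E\xi^4\le C_0$ such that, for all $\theta'\in\Theta$,*

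*(a) $T_J(\theta)\le(1+\varepsilon)\Delta_J(\theta)+\xi$;*

*(b) $mD(\theta,\theta')\le(1+\varepsilon)T_J(\theta')+C_0\{\Delta_J(\theta)+\xi\}$;*

*(c) $m\rho^2(\theta',\tilde\theta_J)\le C_0T_J(\theta')$.*

*The constant $C_0$ depends only on $\varepsilon$ and, in Setting K, on the family.*

**Proof.** Setting H is treated in the Appendix. In Setting K let $\bar Y$ and $\bar\theta$ be the averages of $Y_t$ and $\theta_t$ over $J$. Let $\tilde\theta_J$ be the projection of $\bar Y$ onto the closed interval $\Theta$, and put $T_J(\theta')=m\mathcal K(\tilde\theta_J,\theta')$. Then (c) follows from (2).

For some $\tau>0$, the function $d''$ is bounded by a constant $v^*$ on the $\tau$-neighbourhood of $\Upsilon$. Successive conditioning gives

$$\mathbf E\exp\{\pm\tau\sqrt m(\bar Y-\bar\theta)\}\le e^{\tau^2v^*/2}.$$

Thus $\xi=2\varepsilon^{-1}m\rho^2(\tilde\theta_J,\bar\theta)$ has a bounded fourth moment. By convexity $m\mathcal K(\bar\theta,\theta)\le\Delta_J(\theta)$, so (2) yields (a). Finally, (2) gives $\sqrt{m\mathcal K(\theta,\theta')}\le\sqrt{T_J(\theta')}+\mathfrak a^2\sqrt{T_J(\theta)}$, which together with (a) yields (b). □

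## 2. Adaptive estimation method

Fix $0<\varepsilon\le1/15$. Put $N_1=1$ and $N_{k+1}=\lfloor(1+\varepsilon)N_k\rfloor+1$, and let $K$ be the last index with $N_K\le N$. Then $(1+\varepsilon)N_k<N_{k+1}\le2N_k$. We remove the most recent points from each interval and work with the *blocks*

$$J_k=I(N_k)\setminus I(\lfloor\varepsilon N_k\rfloor),\qquad m_k=|J_k|\in[(1-\varepsilon)N_k,N_k].$$

Write $T_k=T_{J_k}$ and $\tilde\theta_k=\tilde\theta_{J_k}$. Let $g$ be the least integer with $(1+\varepsilon)^g\ge4C_0/\varepsilon$. Then

$$J_k\cap J_j=\emptyset\quad\text{and}\quad m_k/m_j\le\varepsilon/(2C_0)\qquad\text{for }j\ge k+g.\tag{4}$$

### 2.1. Testing with look-ahead

Each block is compared with a limited range of longer ones by means of

$$W_k=\max_{k+g\le j\le\min(k+s_k,K)}\ \inf_{\theta'\in\Theta}\{T_k(\theta')+T_j(\theta')\}.$$

Empty maxima are zero throughout. An *alarm* occurs at $k$ if $W_k>\mathfrak z_k$. The ranges $s_k$ and critical values $\mathfrak z_k$ are given in Section 3. Let $\hat k$ be the index of the first alarm, or $K$ if there is none.

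### 2.2. Random rounding

Let $R=\lceil g^2/\varepsilon\rceil$ and draw $V$ uniformly from $\{0,\dots,R-1\}$. Define

$$\mathcal V=\{1\}\cup\{j>2g:\ j\equiv V\bmod R\},\qquad\hat\kappa=\max\{j\in\mathcal V:\ j\le\hat k\},\qquad\hat\theta=\tilde\theta_{\hat\kappa}.$$

Note that $\hat k-\hat\kappa\le2g+R$.

## 3. Critical values and other parameters

The parameters are an accuracy $\delta\in(0,1)$, a number $M\ge1$ and a real function $z$ on $[1,N]$, called the *profile*. We take $\varepsilon=\delta/(15M)$.

**Condition 2 (Profile).** *For $1\le m\le m'\le N$,*

$$0\le z(m)-z(m')\le M\log(m'/m),\qquad z(m)\ge Z_*+M^{-1}\log(N/m).$$

This restricts the tuning only, not the process. The large constant $Z_*$ depends on $\delta$, $M$ and $C_0$, and is chosen last.

Put $Z_k=z(N_k)$, draw $U$ uniformly from $[0,1]$ independently of $V$, and set

$$s_k=\big\lceil\sqrt{\log Z_k}\,\big\rceil,\qquad x_k=\frac{Z_k}{\log^2Z_k},\qquad\mathfrak z_k=UZ_k+x_k.$$

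For large $Z_*$ we have $s_k\ge2g$ and $\mathfrak z_k\le2Z_k$. The sensitivity of the procedure to the bias is measured by

$$b(n)=\max_{1\le m\le n}\frac{\log(n/m)}{z(m)}\le M.$$

The idea behind this choice is as follows. With a critical value uniform on $[0,Z]$, a change of size $y$ is detected with probability about $y/Z$. The expected cost of alarms is therefore linear in the bias. After a detection, the look-ahead lets the procedure return to a block unaffected by the change. What remains is a logarithmic loss of about $(1-y/Z)\log y$, whose maximum is $\log\{Z/(e\log Z)\}+o(1)$.

## 4. Theoretical properties of the adaptive estimate

Assume Condition 2. Fix a process, a point $\theta\in\Theta$ and a length $n\le N$. Define the oracle index $k^\circ$ by $N_{k^\circ}\le n<N_{k^\circ+1}$, so that $n\le(1+\varepsilon)N_{k^\circ}$.

We write $\Delta=\Delta_n(\theta)$ and $\Delta_J=\Delta_J(\theta)$, and denote by $\xi_k$ the variable of Lemma 1 for $J_k$. In Theorems 1–3 and their proofs, $C$ denotes constants that depend only on $\delta$, $M$ and $C_0$. In particular, they do not depend on $Z_*$.

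### 4.1. Propagation property

Call an index $l$ *inner* if $l+s_l\le k^\circ$. The statistic $W_l$ then uses observations from $I(n)$ only. The cost of alarms at inner indices is

$$G=\max\{\log(n/N_l):\ l\text{ inner},\ W_l>\mathfrak z_l\}.$$

**Theorem 1 (Propagation).** *For large $Z_*$,*

$$\mathbf EG\le(1+\varepsilon)^2b(n)\,\mathbf E\Delta+\varepsilon.$$

**Proof.** All indices $l,l'$ below are inner. The set $\bar J_l=I(N_{l+s_l})\setminus I(\lfloor\varepsilon N_l\rfloor)\subset I(n)$ contains every block used by $W_l$. Take $\theta'=\theta$ in the definition of $W_l$. By (a) and the disjointness in (4),

$$W_l\le(1+\varepsilon)\Delta_{\bar J_l}+2\max_{l\le j\le l+s_l}\xi_j.$$

Since $\log(n/N_l)\le b(n)Z_l$, we obtain $G\le b(n)(G_1+G_2)$, where

$$G_1=\sum_lZ_l\,\mathbf 1\Big\{2\max_{l\le j\le l+s_l}\xi_j>x_l\Big\},\qquad G_2=\max\{Z_l:\ (1+\varepsilon)\Delta_{\bar J_l}>UZ_l\}.$$

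Condition 2 gives $Z_l\ge Z_*+M^{-1}(K-l)\log(1+\varepsilon)$. Hence, by Markov's inequality and for large $Z_*$,

$$\mathbf EG_1\le16C_0\sum_lZ_l(s_l+1)x_l^{-4}\le\sum_lZ_l^{-2}\le\varepsilon/M.$$

If $l<l'$ and $\bar J_l$ meets $\bar J_{l'}$, then $\varepsilon N_{l'}<N_{l+s_l}\le2^{s_l}N_l$. For large $Z_*$ this implies

$$Z_l-Z_{l'}\le M\log(2^{s_l}/\varepsilon)\le\varepsilon Z_l/2.$$

For $t\in\bigcup_l\bar J_l$ put $Z(t)=\max\{Z_l:t\in\bar J_l\}$. The last display shows that $Z_l\le Z(t)\le(1+\varepsilon)Z_l$ whenever $t\in\bar J_l$. Conditionally on the process, and for $y>0$,

$$\mathbf P(G_2>y\mid\mathcal F_{t^\diamond})\le\max_{l:\,Z_l>y}\frac{(1+\varepsilon)\Delta_{\bar J_l}}{Z_l}\le(1+\varepsilon)^2\sum_tD(Q_t,P_\theta)\frac{\mathbf 1\{Z(t)>y\}}{Z(t)}.$$

Integration over $y$ gives $\mathbf EG_2\le(1+\varepsilon)^2\mathbf E\Delta$. □

### 4.2. Stability after propagation

The next result controls all accepted estimates beyond a block $J_k$ by the single statistic $W_k$. It is essential that $W_k$ does not depend on $U$.

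**Theorem 2 (Stability).** *For large $Z_*$ and all $k,\kappa$ with $k+g\le\kappa\le\hat k$,*

$$m_kD(\theta,\tilde\theta_\kappa)\le(1+\varepsilon)^3W_k+C(\Delta_{J_k}+\xi_k)+x_k/2.$$

**Proof.** Put $j=\kappa$ if $\kappa\le k+s_k$, and $j=k+s_k-g$ otherwise. In both cases $j$ occurs in the maximum defining $W_k$. For any $\theta'$, relations (3), (4), (c) and (b) give

$$\begin{aligned}m_kD(\theta,\tilde\theta_j)&\le(1+\varepsilon)m_kD(\theta,\theta')+T_j(\theta')\\&\le(1+\varepsilon)^2\{T_k(\theta')+T_j(\theta')\}+2C_0(\Delta_{J_k}+\xi_k).\end{aligned}$$

Taking the infimum over $\theta'$, we get

$$m_kD(\theta,\tilde\theta_j)\le(1+\varepsilon)^2W_k+2C_0(\Delta_{J_k}+\xi_k).\tag{5}$$

This settles the case $j=\kappa$.

Otherwise $\kappa-j>g$, and one can pass from $j$ to $\kappa$ by steps $l\to l'$ with $g\le l'-l\le2g$. At each step $k\le l<\hat k$, so $W_l\le\mathfrak z_l\le2Z_k$. By (c) and the triangle inequality,

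$$\rho^2(\tilde\theta_l,\tilde\theta_{l'})\le2C_0W_l/m_l\le8C_0Z_k/N_l.$$

Summing the square roots as a geometric series yields

$$m_k\rho^2(\tilde\theta_j,\tilde\theta_\kappa)\le CZ_kN_k/N_j\le CZ_k(1+\varepsilon)^{-\sqrt{\log Z_k}}.$$

For large $Z_*$ the right side is at most $\varepsilon x_k/4$. Now combine (3) and (5). □

### 4.3. Oracle result

**Theorem 3 (Oracle inequality).** *In either setting, let $\delta\in(0,1)$ and $M\ge1$. There is $Z_*$, depending only on $\delta$, $M$ and, in Setting K, on the family, such that the following holds. For every $N$, every profile satisfying Condition 2, every process, every $\theta\in\Theta$ and every $n\le N$,*

$$\mathcal R_n(\theta)\le\log\frac{z(n)}{e\log z(n)}+\delta+\{b(n)+\delta\}\,\mathbf E\Delta_n(\theta).$$

**Proof.** Write $\lambda=\log(1+nD(\theta,\hat\theta))$ and $\Xi=\sum_{j\le k^\circ}(N_j/n)^\varepsilon\xi_j$. Since the $N_j$ grow geometrically, $\mathbf E\Xi\le C_1$ for a constant $C_1$. Put $\Gamma=\varepsilon\Delta+\varepsilon\Xi/C_1$. Then

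$$\mathbf E\Gamma\le\varepsilon\mathbf E\Delta+\varepsilon,\qquad1+\Delta+\Xi\le Ce^\Gamma.\tag{6}$$

*Step 1: the case $\hat\kappa\le k^\circ$.* By (2), (c), (a) and (6),

$$1+nD(\theta,\hat\theta)\le C\frac{n}{N_{\hat\kappa}}(1+\Delta+\xi_{\hat\kappa})\le C\Big(\frac n{N_{\hat\kappa}}\Big)^{1+\varepsilon}e^\Gamma\le C\Big(\frac n{N_{\hat k}}\Big)^{1+\varepsilon}e^\Gamma.$$

There are three possibilities.

- If $\hat k>k^\circ$, then $n/N_{\hat k}<1$.
- If $\hat k$ is inner, it is an alarm, and $\log(n/N_{\hat k})\le G$.
- Otherwise $1\le n/N_{\hat k}\le2^{s_{\hat k}}$. For large $Z_*$, Condition 2 gives $Z_{\hat k}\le z(n)+Ms_{\hat k}\le z(n)+Z_{\hat k}/2$. Hence $s_{\hat k}\le1+\sqrt{\log(2z(n))}$.

For large $Z_*$ it follows in each case that

$$\lambda\le(1+\varepsilon)G+\Gamma+\varepsilon\log z(n).\tag{7}$$

*Step 2: the case $\hat\kappa>k^\circ$.* We define an index $k$ depending on $V$ alone. Put $k=k^\circ$ if $\mathcal V$ has no element strictly between $k^\circ$ and $k^\circ+g$, and $k=k^\circ-g$ otherwise. The second alternative requires $k^\circ>g$ and has probability at most $g/R$. Therefore $n/N_k\le2^{g+1}$ and

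$$\mathbf E\log\frac n{m_k}\le\log\frac{1+\varepsilon}{1-\varepsilon}+\frac{g^2\log2}R\le4\varepsilon.\tag{8}$$

If $\hat\kappa>k^\circ$, then $\hat\kappa\ge k+g$, and in particular $W_k\le\mathfrak z_k$. Apply Theorem 2 and use (6) together with $\xi_k\le C\Xi$. For large $Z_*$,

$$1+m_kD(\theta,\hat\theta)\le(1+\varepsilon)^3W_k+x_k/2+Ce^\Gamma\le(1+\varepsilon)^3(W_k+x_k)e^\Gamma.\tag{9}$$

*Step 3: averaging over $U$.* Define

$$\Phi=\begin{cases}\log(W_k+x_k),&W_k\le\mathfrak z_k,\\ \varepsilon\log Z_k,&W_k>\mathfrak z_k.\end{cases}$$

For large $Z_*$ we have $\log x_k\ge(1-\varepsilon)\log Z_k$. Consequently $\Phi\ge\varepsilon\log Z_k\ge\varepsilon\log z(n)$ always. So (7) and (9) give, for every value of $\hat\kappa$,

$$\lambda\le(1+\varepsilon)G+\Gamma+\log(n/m_k)+3\varepsilon+\Phi.\tag{10}$$

Condition on the process and on $V$, which fixes $k$ and $W_k$. Let $p$ be the conditional probability of $W_k>\mathfrak z_k$, and let $\Lambda=(1-2\varepsilon)\log Z_k$. If $p<1$, then $W_k\le pZ_k+x_k$, and the conditional mean of $\Phi$ is

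$$\begin{aligned}\log(W_k+x_k)-p\{\log(W_k+x_k)-\varepsilon\log Z_k\}&\le\log(pZ_k+2x_k)-p\Lambda\\&\le\log\frac{Z_k}{\Lambda}-1+\frac{2\Lambda x_k}{Z_k}.\end{aligned}$$

The last step is $\log u\le u-1$ with $u=\Lambda(p+2x_k/Z_k)$. If $p=1$, the conditional mean is $\varepsilon\log Z_k$, which obeys the same final bound for large $Z_*$.

For large $Z_*$ we also have $2\Lambda x_k/Z_k\le\varepsilon$ and $z(n)\le Z_k\le z(n)+M(g+1)\le(1+\varepsilon)z(n)$. Since $-\log(1-2\varepsilon)\le3\varepsilon$,

$$\mathbf E\Phi\le\log\frac{z(n)}{e\log z(n)}+5\varepsilon.$$

Insert this bound, (6), (8) and Theorem 1 into (10):

$$\mathcal R_n(\theta)\le\log\frac{z(n)}{e\log z(n)}+15\varepsilon+\{(1+\varepsilon)^3b(n)+\varepsilon\}\mathbf E\Delta.$$

The coefficient of $\mathbf E\Delta$ is at most $b(n)+5M\varepsilon$. The choice $\varepsilon=\delta/(15M)$ completes the proof. □

A profile linear in $\log m$ gives the inequality announced in the Introduction.

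**Theorem 4.** *In either setting, for $r>0$ and $\delta\in(0,1)$ there are a constant $C$ independent of $N$ and an estimate such that, for all processes, all $\theta$ and all $n\le N$,*

$$\mathcal R_n(\theta)\le\log\frac Z{e\log Z}+\delta+\frac{\mathbf E\Delta_n(\theta)}r,\qquad Z=r\log\frac Nn+C.$$

*In Setting H the constant $C$ depends on $r$ and $\delta$ only.*

**Proof.** Put $r'=(1+\delta/2)r$. Apply Theorem 3 with accuracy $\min(\delta/2,\,1/r-1/r')$, with $M=\max(r',1/r')$ and with $z(m)=Z_*+r'\log(N/m)$. Then $b(n)\le1/r'$, and $z(n)=(1+\delta/2)Z$ for $C=Z_*/(1+\delta/2)$. □

To compare with (1), take $r=1/2$ and $\delta=1-\log2$ in Setting K. Since $\mathcal K(\hat\theta,\theta)\le\mathfrak a^2\mathcal K(\theta,\hat\theta)$ and $(1+\sqrt x)^2\le2(1+x)$, Condition 1 implies

$$\mathbf E\log\Big(1+\frac{|n\mathcal K(\hat\theta,\theta)|^{1/2}}{\mathfrak a\,\mathfrak r_{1/2}}\Big)\le\log\sqrt{\frac Z{\log Z}}+\Delta^\circ,\qquad Z=\frac12\log\frac Nn+C.$$

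The left side and the bias term are those of (1). The price $\bar{\mathfrak z}_k$ is replaced by $Z/\log Z$.

In continuous models, such as the Gaussian, volatility and exponential ones, the data can supply the randomness.

**Theorem 5.** *In Setting K, suppose that $\Theta$ is compact and that the $P_\theta$ have Lebesgue densities. Then Theorem 4 holds for a non-randomised estimate.*

**Proof.** Let $U_0$ be the fractional part of $jY_{t^\diamond-1}$ for a large integer $j$. If the density of $Y_{t^\diamond-1}$ were constant on each interval $[i/j,(i+1)/j)$, then $U_0$ would be uniform. The averages of a density over these intervals converge to it in $L^1$ as $j\to\infty$, uniformly over the $L^1$-compact family $\{P_\theta\}$. So the conditional law of $U_0$ given $\mathcal F_{t^\diamond-2}$ can be made arbitrarily close to uniform in total variation.

Run the procedure of Theorem 4 with $t^\diamond-1$ and $N-1$ in place of $t^\diamond$ and $N$, using $V=\lfloor RU_0\rfloor$ and $U=RU_0-V$. The loss is bounded, so for large $j$ this substitution changes every risk by at most $\delta$.

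For $n>1+1/\delta$, passing from the length $n-1$ to $n$ costs at most another $\delta$, and $(N-1)/(n-1)\le2N/n$. For smaller $n$ the loss is bounded by a constant, which is absorbed by enlarging $C$. Finally, replace $\delta$ by $\delta/3$. □

## 5. Lower bounds and exact minimax risk

In this section the family is fixed, $N\to\infty$ and $L=\log N$. We fix a compact subinterval of $\Theta$ with positive length and midpoint $\theta^*$. On it $D$ is continuous and $D(\theta,\theta')\ge c(\theta-\theta')^2$ for some $c>0$.

The lower bounds use the following *jump model*. Let $m\le n$ and $mD(\theta_1,\theta_0)=y$. The observations are independent, with parameter $\theta_1$ on $I(m)$ and $\theta_0$ before. Thus $\Delta_m(\theta_1)=0$ and $\Delta_n(\theta_0)=y$.

For any estimate let $F=\{mD(\theta_0,\hat\theta)>1\}$ and $p=\mathbf P(F)$. On $F$ we have $nD(\theta_0,\hat\theta)>n/m$. Outside $F$, (2) gives $\sqrt{mD(\theta_1,\hat\theta)}\ge\sqrt y-\mathfrak a^2$. Therefore

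$$\mathcal R_n(\theta_0)\ge p\log(n/m),\qquad\mathcal R_m(\theta_1)\ge(1-p)\log y-o(1)\tag{11}$$

as $y\to\infty$, uniformly in all other quantities.

### 5.1. Optimality of the oracle inequality

**Theorem 6.** *In either setting and for every $r>0$,*

$$\inf_{\hat\theta}\,\sup\Big\{\mathcal R_n(\theta)-\frac{\mathbf E\Delta_n(\theta)}r\Big\}=\log\frac{r\log N}{e\log\log N}+o(1).$$

*The supremum is over all processes, $\theta\in\Theta$ and $n\le N$ with $\mathbf E\Delta_n(\theta)<\infty$.*

**Proof.** The upper bound follows from Theorem 4. For the lower bound it suffices to consider an estimate whose supremum $A$ is at most $2\log L$. Use the jump model with $\theta_0=\theta^*$, $n=N$, $m=\lceil L^2\rceil$ and $y=rL/\log L$. A suitable $\theta_1$ exists because $y/m\to0$. The first part of (11) gives

$$p\le\frac{A+y/r}{\log(N/m)}\le\frac{1+o(1)}{\log L}.$$

The second part then gives $A\ge\log y-1-o(1)$. □

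Inequality (1) is derived from parametric moment bounds by a change of measure (Elagin, 2008, Lemma 2). That argument remains valid when the $Q_t$ lie outside the family. The next result shows that it cannot bring the price of a non-randomised procedure below the order $\log N$, whatever the critical values.

**Theorem 7 (Non-randomised estimates).** *Take the family and the divergence from either setting. Let $\hat\theta$ be non-randomised. Suppose that $\mathcal R_n(\theta)\le A+\mathbf E\Delta_n(\theta)/r$ for all $\theta$, all $n\le N$ and arbitrary conditional laws $Q_t$. Then $A\ge\log(r\log N)-o(1)$.*

**Proof.** Assume $A\le2\log L$. Fix $\eta\in(0,1)$ and use the preceding jump model with $y=(1-\eta)rL$. Suppose that $p\ge1/\log^2L$. Since $F$ depends on the observations only, $\mathbf P'=\mathbf P(\cdot\mid F)$ is another law for them. Equip it with the natural filtration, and denote its conditional laws by $Q'_t$.

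The chain rule gives $\mathbf E'\sum_t\mathcal K(Q'_t,Q_t)=\log(1/p)$. For $D=\mathcal H$, Minkowski's inequality then yields

$$\mathbf E'\Delta_N(\theta_0)\le\big(\sqrt y+\sqrt{\log(1/p)}\big)^2.$$

For $D=\mathcal K$, let $\ell$ be the log-likelihood ratio of $\mathbf P$ to the i.i.d. law with parameter $\theta_0$. Under $\mathbf P$ it has mean $y$ and variance at most $2\mathfrak a^2y$. By the chain rule and the Cauchy–Schwarz inequality,

$$\mathbf E'\Delta_N(\theta_0)=\log(1/p)+\mathbf E'\ell\le\log(1/p)+y+\sqrt{2\mathfrak a^2y/p}.$$

In both cases $\mathbf E'\Delta_N(\theta_0)\le(1+o(1))y$. Since $\mathbf P'(F)=1$, the hypothesis implies $\log(N/m)\le2\log L+(1-\eta+o(1))L$. This is false for large $N$.

Hence $p<1/\log^2L$, and (11) gives $A\ge\log y-o(1)$. Let $\eta\to0$. □

### 5.2. Minimax risk under small modelling bias

If $\Delta^\circ$ is given, the profile can be fitted to it. Define

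$$\gamma=\inf\sum_{k\ge0}u_{k+1}e^{-u_k},$$

where the infimum is over sequences with $u_0=0$, $u_k>0$ for $k\ge1$, and $u_k\to\infty$. The choice $u_k=k$ shows that $\gamma<\infty$. Every $x>0$ lies in some interval $(u_k,u_{k+1}]$, so $\gamma\ge\int_0^\infty xe^{-x}dx=1$. The same functional arises in the one-sided linear search problem with exponential distribution (Baryshnikov and Zharnitsky, 2012).

**Theorem 8 (Exact minimax risk).** *In either setting and for every fixed $\Delta^\circ>0$,*

$$\inf_{\hat\theta}\,\sup\,\mathcal R_n(\theta)=\log\frac{\Delta^\circ\log N}{e\,\gamma\log\log N}+o(1).$$

*The supremum is over all processes, $\theta\in\Theta$ and $n\le N$ satisfying Condition 1.*

**Proof.** *Upper bound.* For $w>0$ let

$$\phi(w)=\inf\Big\{u_1w+\sum_{k\ge1}u_{k+1}e^{-u_k}\Big\},$$

with the infimum over the same sequences. This function is concave and non-decreasing, with $\phi(0+)=0$ and $\phi(1)=\gamma$. Inserting $\log(1/w)$ as a new first term $u_1$ shows that

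$$\phi(w')\le w'\log(1/w)+\phi(w),\qquad0<w<1,\quad w'>0.\tag{12}$$

Fix $\delta\in(0,1/2)$. By concavity, the difference quotients of $\phi$ are at least $\delta\gamma$ on the set $\{\phi\le(1-\delta)\gamma\}$. Hence the equation

$$\phi(w(s))=\gamma\{1-\delta-(1-2\delta)s\}$$

defines a decreasing Lipschitz function $w:[0,1]\to(0,1)$. For large $N$ the profile

$$z(m)=\frac{\Delta^\circ L}{(1-2\delta)\gamma}\,w\Big(\frac{\log m}L\Big)$$

satisfies Condition 2 with an $M$ independent of $N$.

For $s'\le s=L^{-1}\log n$, inequality (12) reads $(1-2\delta)\gamma(s-s')\le w(s')\log\{1/w(s)\}$. Thus $\Delta^\circ b(n)\le\log\{1/w(s)\}$. Theorem 3 now gives, uniformly in $n$,

$$\mathcal R_n(\theta)\le\log\frac{\Delta^\circ L}{(1-2\delta)e\gamma\log L}+\delta(1+\Delta^\circ)+o(1).$$

Let $\delta\to0$.

*Lower bound.* Fix $\eta\in(0,1)$ and a sequence $(u_k)$ whose sum is less than $e^\eta\gamma$. After changing a remote tail, we may assume that $u_{k+1}=u_k+1$ for all large $k$. For large $N$, choose $q$ in this tail with $u_{q-1}\in[\frac12\log L,\frac12\log L+1)$, and redefine $u_q=\log L$. Then $q=O(\log L)$ and $\sum_{k<q}u_{k+1}e^{-u_k}\le e^\eta\gamma$.

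Suppose that some estimate has maximal risk at most

$$A=\log\frac{\Delta^\circ L}{e\gamma\log L}-4\eta.$$

For $0\le k<q$ put

$$y_k=e^{A+1+2\eta-u_k},\qquad\ell_k=\frac{u_{k+1}y_k\log L}{\Delta^\circ}.$$

For large $N$ we have $L^{1/3}\le y_k\le L$ and $\sum_k\ell_k\le e^{-\eta}L$. Set $n_q=N$ and $n_k=\lfloor n_{k+1}e^{-\ell_k}\rfloor$. Then $n_0\ge2^{-q}N^{1-e^{-\eta}}$.

Starting from $\theta_q=\theta^*$, choose $\theta_k$ with $n_kD(\theta_k,\theta_{k+1})=y_k$. This is possible for large $N$, because the total displacement is at most $q\sqrt{L/(cn_0)}\to0$.

Let $\mathbf P_q$ be the i.i.d. law with parameter $\theta_q$. For $k<q$ let $\mathbf P_k$ be the jump model with parameter $\theta_k$ on $I(n_k)$ and $\theta_{k+1}$ before. Denote by $a_k$ the risk $\mathcal R_{n_k}(\theta_k)$ under $\mathbf P_k$. The corresponding bias is zero, so $a_k\le A$. We prove by downward induction that

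$$a_k\ge A-u_k+\eta.\tag{13}$$

For $k=q$ the right side is negative when $N$ is large. Assume (13) for $k+1$. Let an $\mathcal F_0$-measurable coin select $\mathbf P_k$ with probability $\pi_k=\Delta^\circ/y_k$, and $\mathbf P_{k+1}$ otherwise. The resulting process satisfies $\mathbf E\Delta_{n_{k+1}}(\theta_{k+1})=\Delta^\circ$.

Put $p=\mathbf P_k\{n_kD(\theta_{k+1},\hat\theta)>1\}$. For large $N$ we have $\pi_kA\le\eta$ for all $k$, so the first part of (11) gives

$$A\ge(1-\pi_k)a_{k+1}+\pi_kp\,\ell_k\ge A-u_{k+1}+p\,u_{k+1}\log L.$$

Hence $p\le1/\log L$. Since $y_k\le L$, the second part of (11) yields

$$a_k\ge\log y_k-1-\eta=A-u_k+\eta.$$

This proves (13). At $k=0$ it contradicts $a_0\le A$. Let $\eta\to0$. □

## Conclusion

For the logarithmic risk and a modelling bias controlled in expectation, the price of local adaptation has exact order $\log N/\log\log N$. Theorems 6 and 8 give the constants for an unknown and a known bias level. These constants are the same for all one-parameter exponential families and for both divergences.

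The oracle inequality holds for every $N$, but the constant $Z_*$ produced by the proof is very large, so the gain over (1) is asymptotic. We make no claim about power losses or about numerical performance on short series.

## Appendix

**Proof of Lemma 1 in Setting H.** Put $\eta=\varepsilon/20$. Constants $c,C>0$ depend on $\varepsilon$ only. Sums over $t$ run over $J$, and $Qf=\int f\,dQ$.

*Step 1: a net.* Let $B(\theta_1,\theta_2)=-\log\int\sqrt{dP_{\theta_1}dP_{\theta_2}}$, so that $\mathcal H=2(1-e^{-B})$. For canonical parameters $\upsilon_1<\upsilon_2$,

$$B=\frac{d(\upsilon_1)+d(\upsilon_2)}2-d\Big(\frac{\upsilon_1+\upsilon_2}2\Big)=\frac12\int_{\upsilon_1}^{\upsilon_2}\min(s-\upsilon_1,\upsilon_2-s)\,d''(s)\,ds.$$

It follows that $B(\theta_1,\theta_3)\ge B(\theta_1,\theta_2)+B(\theta_2,\theta_3)$ for $\theta_1<\theta_2<\theta_3$.

Let $\Theta_m\subset\Theta$ be a maximal set whose distinct points satisfy $B\ge1/m$. By superadditivity it is locally finite in $\Theta$, and the $i$-th net point $u$ on either side of a net point $a$ satisfies $B(a,u)\ge i/m$. Enumerate $\Theta_m$, and let $\pi\theta$ be its first point with $B(\theta,\pi\theta)<1/m$. Then $m\mathcal H(\theta,\pi\theta)\le2$.

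*Step 2: tests.* For $p,q\in\Theta_m$ let $x_{pq}=\sqrt{dP_q/dP_p}$, defined on the whole real line by the exponential formula. Put

$$w_{pq}=\max(x_{pq},\eta),\qquad\psi_{pq}=1-1/w_{pq},\qquad f_{pq}=\psi_{pq}+1-P_pw_{pq}.$$

We drop the indices for a moment. For any law $Q$,

$$\mathcal H(Q,P_p)-Qf=\int w^{-1}\big(\sqrt{dQ}-w\sqrt{dP_p}\big)^2.$$

For $Q=P_q$ the right side equals $\eta P_p[(1-x/\eta)^2\mathbf 1\{x<\eta\}]$, which is at most $\eta\mathcal H(p,q)$. Thus

$$Qf_{pq}\le\mathcal H(Q,P_p),\qquad P_qf_{pq}\ge(1-\eta)\mathcal H(p,q).\tag{14}$$

From $|w-1|\le|x-1|$, $w\ge\eta$ and $w\ge x$ we also get

$$|\psi_{pq}|\le\eta^{-1},\qquad P_p\psi_{pq}^2\le\eta^{-2}\mathcal H(p,q),\qquad P_q\psi_{pq}^2\le\mathcal H(p,q).\tag{15}$$

Define

$$T^0(p)=\sup_{q\in\Theta_m}\Big\{\sum_tf_{pq}(Y_t)-3\eta m\mathcal H(p,q)\Big\}\in[0,2m].$$

Fix $\theta$ and write

$$a=\pi\theta,\qquad\bar Q=m^{-1}\sum_tQ_t,\qquad\beta=m\mathcal H(\bar Q,P_a),\qquad h_u=m\mathcal H(a,u).$$

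We shall find $\zeta\ge0$ with $\mathbf P(\zeta>s)\le Ce^{-cs}$ such that

$$T^0(a)\le(1+\eta)\beta+C\zeta,\qquad T^0(u)\ge(1-9\eta)h_u-C(\beta+\zeta)\quad\text{for all }u\in\Theta_m.\tag{16}$$

Call $u$ *near* if $e^{-B(a,u)}\ge\eta^3$, and *far* otherwise.

*Step 3: near points.* Let $\psi$ be $\psi_{au}$ or $\psi_{ua}$, and put $\mu=\eta^3/2$. By (15), $m\bar Q\psi^2\le2\eta^{-2}(h_u+\beta)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, successive conditioning gives

$$\mathbf E\exp\Big\{\pm\mu\Big(\sum_t\psi(Y_t)-m\bar Q\psi\Big)-\mu^2m\bar Q\psi^2\Big\}\le1.$$

Hence

$$\mathbf P\Big(\Big|\sum_t\psi(Y_t)-m\bar Q\psi\Big|>2\eta h_u+\eta\beta+s\Big)\le2e^{-\mu s-\mu\eta h_u}.$$

The $i$-th near point on either side of $a$ has $h_u\ge ci$. A union bound therefore provides $\zeta$, with the required tail, such that for all near $u$ and $f\in\{f_{au},f_{ua}\}$,

$$\Big|\sum_tf(Y_t)-m\bar Qf\Big|\le2\eta h_u+\eta\beta+\zeta.$$

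By (14), the term of $T^0(a)$ indexed by a near $u$ is then at most $(1+\eta)\beta+\zeta$.

Next, write $d\bar Q-dP_a=(\sqrt{d\bar Q}-\sqrt{dP_a})^2+2\sqrt{dP_a}(\sqrt{d\bar Q}-\sqrt{dP_a})$. The Cauchy–Schwarz inequality and (15) give

$$m|(\bar Q-P_a)f_{ua}|\le\beta/\eta+2\sqrt{h_u\beta}\le\eta h_u+2\beta/\eta.$$

Taking $q=a$ in $T^0(u)$ and using (14), we obtain $T^0(u)\ge(1-7\eta)h_u-C\beta-\zeta$.

*Step 4: far points.* On each side of $a$ that contains far points, let $u'$ be the closest one. Let $A$ be the intersection of the at most two sets $\{x_{au'}\le\eta\}$. By Markov's inequality, $P_a(A^c)\le2\eta^2$.

The function $\log x_{au}(y)$ is concave in the canonical parameter of $u$ and vanishes at $u=a$. Consequently $x_{au}\le\eta$ on $A$ for every far $u$.

Let $\nu=\sum_t\mathbf 1_A(Y_t)$. We have $Q_te^{-\mathbf 1_A}\le e^{-Q_t(A)/2}$ and $Q_te^{\mathbf 1_{A^c}}\le e^{2Q_t(A^c)}$. So $\zeta$ can be enlarged, keeping the form of its tail, to ensure that

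$$\nu\ge m\bar Q(A)/2-\zeta,\qquad m-\nu\le2m\bar Q(A^c)+\zeta.$$

Splitting the Hellinger affinity over $A$ and $A^c$ gives

$$\beta/m\ge2-2\sqrt{\bar Q(A)}-2\sqrt{P_a(A^c)}\ge2-\bar Q(A)/(2\eta)-5\eta.$$

For far $u$ we have $f_{au}\le2-\eta^{-1}\mathbf 1_A$ and $3h_u\ge5m$. Therefore

$$\sum_tf_{au}(Y_t)-3\eta h_u\le2m-\nu/\eta-5\eta m\le\beta+\zeta/\eta.$$

In the other direction, $1/w_{ua}=\min(x_{au},\eta^{-1})\le\eta+\eta^{-1}\mathbf 1_{A^c}$ and $P_uw_{ua}\le2\eta$. Also $\bar Q(A^c)\le4\eta^2+2\beta/m$ and $h_u\le2m$. Hence

$$T^0(u)\ge(2-3\eta)m-(m-\nu)/\eta-6\eta m\ge(2-17\eta)m-C(\beta+\zeta).$$

Together with Step 3 this proves (16).

*Step 5: conclusion.* Convexity of $\mathcal H$ and the triangle inequality give

$$\sqrt\beta\le\sqrt{\Delta_J(\theta)}+\sqrt2,\qquad\sqrt{m\mathcal H(\theta,\theta')}\le\sqrt{h_{\pi\theta'}}+2\sqrt2.$$

Both $(1+\eta)^2$ and $(1+\eta)/(1-9\eta)$ are at most $1+\varepsilon$. By (16), the function $T^0\circ\pi$ therefore satisfies (a) and (b) with $\xi=C(1+\zeta)\ge1$.

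Let $\tilde\theta_J$ be the first net point at which $T^0\le\inf T^0+1$. Then (a) and (b) yield $m\mathcal H(\theta,\tilde\theta_J)\le C_2\{\Delta_J(\theta)+\xi\}$, where $C_2$ depends on $\varepsilon$ only. The function

$$T_J(\theta')=\max\big\{T^0(\pi\theta'),\ m\mathcal H(\theta',\tilde\theta_J)/C_2\big\}$$

retains (a) and (b), and it satisfies (c). It is continuous on each of the countably many cells of $\pi$. The infima in Section 2.1 can thus be taken over a fixed countable set and are measurable. □
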